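# A Short Proof of Asymptotic Normality in Online Change Rate Learning for Functional Data

Claude

*Autonomous unpublished manuscript*

This note gives one short argument for the main results, Theorems 1 and 2, of Kong, Yu, Tong and Wang (2026), hereafter KYTW. These assert the asymptotic normality of online local quadratic estimators of the derivatives of the mean and covariance functions. The original proofs solve the normal equations by cofactors, tabulate nearly fifty moments and apply the delta method. We instead use a single normal equation, chosen so that the design density cancels. One counting lemma controls the error terms and the Lindeberg condition, and oddness of the resulting kernel removes most of the variance calculation.

One qualification is essential. **In the form displayed in the supplement of KYTW, both theorems are false.** We prove them with corrected constants, for non-dense, semi-dense and ultra-dense data alike. Theorem 2 also needs a condition excluding a dominant subject, and we show that it cannot be omitted. As in the original proofs, the bandwidths are treated as nonrandom.

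Section S1 lists the assumptions, Section S2 states the theorems, and Section S3 compares them with the printed versions. Section S4 collects elementary bounds, Sections S5–S7 contain three lemmas, and Sections S8–S9 deduce the theorems. Section S10 returns to the assumptions. A reference such as KYTW-S7 is to a section of their supplement.

## S1. Assumptions

Subjects are numbered in order of arrival, and subject $i$ belongs to block $k(i)$. Sums over $i$ cover the first $K$ blocks, and limits are taken as $K\to\infty$. The model is

$$Y_{ij}=\mu(T_{ij})+e_{ij},\qquad e_{ij}=\Phi_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m_i,$$

with nonrandom $m_i$. Let $(m)_\nu=m(m-1)\cdots(m-\nu+1)$, $s_{k,\nu}=\sum_{k(i)=k}(m_i)_\nu$, $S_{k,\nu}=\sum_{k'\le k}s_{k',\nu}$ and $S_\nu=S_{K,\nu}$.

Take $d=1$, $x=t$ for the mean and $d=2$, $x=(s,t)$ for the covariance, with $s,t\in(0,1)$ fixed. Let $\mathbf j$ range over the ordered $d$-tuples of distinct indices of one subject, and put $u_{i\mathbf j}=T_{i\mathbf j}-x$. Block $k$ has the pseudo-bandwidth $\tilde\eta_k=\tilde\eta_{(K),k}$, and $\eta_i=\tilde\eta_{k(i)}$. Write $W_d(z)=\prod_{r\le d}W(z_r)$ for the product kernel.

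Given responses $Z_{i\mathbf j}$, let $\mathcal L(Z)$ be the coefficient of $u_1$ in the quadratic polynomial $p$ minimizing

$$\sum_i\eta_i^{\,q-2-d}\sum_{\mathbf j}W_d(u_{i\mathbf j}/\eta_i)\{Z_{i\mathbf j}-p(u_{i\mathbf j})\}^2,\qquad q\in\{0,2\}.\tag{1}$$

Subjects with $m_i<d$ play no part in (1), and a fit that is not unique is set to zero. The estimators are

$$\tilde\mu^{(1)}_{(K)}(t)=\mathcal L(Y),\qquad \tilde\gamma^{(1,0)}_{(K)}(s,t)=\mathcal L(\tilde C),\qquad \tilde C_{ijl}=\{Y_{ij}-\tilde\mu(T_{ij})\}\{Y_{il}-\tilde\mu(T_{il})\}.$$

As in KYTW-S8, $\tilde\mu(y)$ is the online local linear estimate after $K$ blocks. It uses the weights $b_i^{-1}W\{(T_{ij}-y)/b_i\}$, with its own pseudo-bandwidths $b_i$.

The choice $q=2$ adds up the usual blockwise statistics before inverting, as in Yang and Yao (2023) and KYTW-S3. The choice $q=0$ first multiplies them by $\tilde\eta_k^{-2}$. This gives block $k$ the effective weight $s_{k,d}/S_d$ assumed in KYTW-S7 and KYTW-S8. We treat both choices together. Define

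$$\omega_i=\frac{(m_i)_d}{S_d},\qquad \rho_\nu=\sum_i\omega_i\eta_i^\nu,\qquad w_i=\frac{\eta_i^q}{\rho_q},\qquad \pi_i=\omega_iw_i,$$

$$a_i=\frac{w_i^2}{S_d^2}\sum_{\nu=d}^{2d-1}(m_i)_\nu\,\eta_i^{\nu-2d-2},\qquad v=\sum_i(a_i+\pi_i^2).$$

The effective weights $\pi_i$ sum to one, and $v$ will be the order of the variance.

**Assumption 1.** (Design and smoothness)

(1.1) *The $T_{ij}$, $\Phi_i$ and $\epsilon_{ij}$ form three mutually independent i.i.d. families. The process $\Phi$ is centered with covariance $\gamma$, and $\epsilon$ is centered with variance $\sigma^2$.*

(1.2) *The density $f$ of $T$ is positive on $[0,1]$, and $f$, $\mu$ and $\gamma$ are three times continuously differentiable.*

(1.3) *If $d=2$, the paths of $\Phi$ are continuously differentiable and $E\sup_y|\Phi^{(1)}(y)|^4<\infty$.*

**Assumption 2.** (Kernel) *$W$ is a symmetric density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$.*

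**Assumption 3.** (Moments) *$\sup_yE|\Phi(y)|^{3d}<\infty$ and $E|\epsilon|^{3d}<\infty$.*

**Assumption 4.** (Pseudo-bandwidths) *Uniformly in $i$ and $K$, $\eta_i\asymp S_{k(i),d}^{-1/(d+6)}$. If $d=2$, also $b_i\asymp S_{k(i),1}^{-a}$ for some $a\in(1/8,1/4)$. All bandwidths are nonrandom.*

**Assumption 5.** (Sample sizes)

(5.1) *$S_d\to\infty$ and $S_{2d}/S_d^2\to0$.*

(5.2) *$\max_i\pi_i^2/v\to0$.*

**Remark:** Assumptions 1–3 and (5.1) come from KYTW, with their boundedness of $\Phi^{(1)}$ used only through the moment bound (1.3). Assumption 4 expresses the bandwidth order of KYTW-S9. With $L$ candidates, each pseudo-bandwidth is the online bandwidth of its block times a factor in $[L^{-1/(d+6)},1]$. The range of $a$ includes both $1/5$ and $1/7$.

Condition (5.2) replaces their Lyapunov-type conditions (3.2) and (4.2). For $d=1$ it follows from their block assumption, $\max_ks_{k,\nu}/S_\nu\to0$ for $\nu=1,2$. For $d=2$ it follows from the same assumption for $\nu=2,4$, or from boundedness of the $m_i$. Section S4 verifies these claims.

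The closest earlier proofs are those of Zhang and Wang (2016) and Yang and Yao (2023) for local linear fits, whose scheme KYTW follow. Offline derivative estimation is studied by Benhenni and Degras (2011), Dai et al. (2018) and Berger and Holzmann (2025). Our test polynomial is an explicit form of the equivalent kernel (Fan and Gijbels, 1996). Counting overlapping tuples goes back to Hoeffding (1948), and truncation is the classical route to the Lindeberg condition. No result of KYTW is used.

## S2. Theorems for Mean and Covariance Functions

Let $\alpha=\int z^2W$, $\beta=\int z^4W$, $R_W=\int W^2$ and $U_W=\int z^2W^2$. For one subject, let

$$E_1=E(e_1^2e_2^2\mid T_1=s,T_2=t),\qquad E_2=E(e_1^2e_2e_3\mid T_1=s,T_2=T_3=t).$$

**Theorem 1.** *Let Assumptions 1–5 hold with $d=1$, and put*

$$V_\mu=\frac1{S_1^2\rho_q^2}\sum_{k=1}^K\tilde\eta_k^{2q}\left\{\frac{s_{k,1}}{\tilde\eta_k^3}\frac{U_W}{\alpha^2}\frac{\gamma(t,t)+\sigma^2}{f(t)}+s_{k,2}\,\gamma^{(1,1)}(t,t)\right\}.$$

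*If $\liminf V_\mu/v>0$, then*

$$V_\mu^{-1/2}\left\{\tilde\mu^{(1)}_{(K)}(t)-\mu^{(1)}(t)-\frac{\beta}{6\alpha}\mu^{(3)}(t)\frac{\rho_{q+2}}{\rho_q}\right\}\xrightarrow{d}N(0,1).$$

**Theorem 2.** *Let Assumptions 1–5 hold with $d=2$. With $\gamma$ and its derivatives evaluated at $(s,t)$, put*

$$V_\gamma=\frac1{S_2^2\rho_q^2}\sum_{k=1}^K\tilde\eta_k^{2q}\left[\frac{s_{k,2}}{\tilde\eta_k^4}\frac{R_WU_W}{\alpha^2}\frac{E_1-\gamma^2}{f(s)f(t)}+\frac{s_{k,3}}{\tilde\eta_k^3}\frac{U_W}{\alpha^2}\frac{E_2-\gamma^2}{f(s)}+s_{k,4}\operatorname{Var}\{\Phi^{(1)}(s)\Phi(t)\}\right].$$

*If $\liminf V_\gamma/v>0$, then, whether or not $s=t$,*

$$V_\gamma^{-1/2}\left\{\tilde\gamma^{(1,0)}_{(K)}(s,t)-\gamma^{(1,0)}-\left(\frac{\beta}{6\alpha}\gamma^{(3,0)}+\frac\alpha2\gamma^{(1,2)}\right)\frac{\rho_{q+2}}{\rho_q}\right\}\xrightarrow{d}N(0,1).$$

The $\liminf$ conditions are automatic when the variance constants are positive. KYTW need them implicitly in order to discard their remainder terms. The limits under the three sampling schemes follow by retaining the dominant variance terms.

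## S3. Comparison with the Printed Statements

The formulas at the ends of KYTW-S7 and KYTW-S8 are ours with $q=0$, apart from differences (a)–(c) below. In particular, when $q=0$ and $f^{(1)}(t)=0$, our Theorem 1 has exactly their conclusion.

(a) *Derivatives of the design density.* In the last variance term, KYTW have $(f\Phi)^{(1)}/f$ in place of $\Phi^{(1)}$. Take $\mu=0$, $f^{(1)}(t)\ne0$ and one subject per block with $m_k=k$. Let $\Phi(y)=\xi(A+y-t)$, where $\xi$ is a random sign. The last variance term dominates. Its printed constant is $\{1+Af^{(1)}(t)/f(t)\}^2$, whereas Theorem 1 gives $1$ for every $A$. So the printed theorem fails for both values of $q$.

(b) *Centering and the diagonal.* KYTW have $\{1+I(s=t)\}E_r$ in place of $E_r-\gamma^2$. Take $f=1$, $m_i=2$ and $\Phi(y)\equiv\xi$. Only the first variance term remains, and $E_1=(1+\sigma^2)^2$, while $E_1-\gamma^2=2\sigma^2+\sigma^4$. For small $\sigma$, the printed variance is too large by an arbitrarily large factor, for both values of $q$. The diagonal factor is absent because $z_1W_2(z)$ and $z_2W_2(z)$ are orthogonal.

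(c) *Unequal blocks.* KYTW have $S_3\rho_{-3}$ in place of $\sum_ks_{k,3}\tilde\eta_k^{-3}$. These agree when $s_{k,3}/s_{k,2}$ is constant.

The value of $q$ also matters. For $d=1$, equal blocks and $\tilde\eta_k=S_{k,1}^{-1/7}$, the bias factor for $q=2$ is $\rho_4/\rho_2\sim\frac53S_1^{-2/7}$. The printed factor is $\rho_2\sim\frac75S_1^{-2/7}$. When $\mu^{(3)}(t)\neq0$, the discrepancy has the order of the standard deviation.

## S4. Bounds on the Weights

Below, $c$ and $C$ are positive constants independent of $i$ and $K$. Put

$$h=S_d^{-1/(d+6)},\qquad\lambda_i=\eta_i/h,\qquad c_i=w_i/(S_d\eta_i^{d+1}),\qquad I_{i\mathbf j}=I(|u_{i\mathbf j}|_\infty\le\eta_i).$$

Then $c\le\lambda_i\le C/h$. Comparison with an integral gives

$$\sum_ks_{k,d}S_{k,d}^{-\theta}\le S_d^{1-\theta}/(1-\theta),\qquad0\le\theta<1,\tag{2}$$

so $\sum_i\omega_i\lambda_i^r=O(1)$ for $r<7$. Hence $\rho_q\asymp h^q$, and

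$$c\le w_i\le C\lambda_i^2,\qquad c_i\le Ch^5,\qquad\sum_i\pi_i\lambda_i^r=O(1)\quad(r<5).\tag{3}$$

The term $\nu=d$ of $a_i$ equals $\pi_iw_i\lambda_i^{-d-2}h^4$. For the other term, when $d=2$, use $(m)_3\le(m)_2^{3/2}$. We obtain

$$a_i\le\frac{C}{\lambda_i}(\pi_ih^4+\pi_i^{3/2}h),\qquad\sum_i\lambda_i^4a_i=O(h),\qquad\sum_i\lambda_i^6a_i=O(h^{1/2}),\tag{4}$$

where the last bound uses $\lambda_i^5\le Ch^{-1/2}\lambda_i^{9/2}$.

By Jensen's inequality, $\sum_i\omega_i\lambda_i^{-d-2}\ge c$. By (5.1), $\sum_i\pi_i^2\le C\max_i\omega_i\to0$. Therefore

$$ch^4\le v\to0.\tag{5}$$

Write $o_i(1)$ for a quantity whose size is at most a fixed bounded function of $\eta_i$ that tends to zero with $\eta_i$. Only finitely many subjects ever have $\eta_i$ above a given positive level. Each fixed subject has $\pi_i+a_i^{1/2}=O(S_d^{-1}h^{-2})=o(h^2)$. Thus

$$\sum_i(a_i+\pi_i^2)\,o_i(1)=o(v),\qquad\sum_i\pi_i\eta_i^2\,o_i(1)=o(h^2).\tag{6}$$

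Finally, $w_{i'}\ge cw_i$ whenever $k(i')\le k(i)$, so

$$\pi_i^2/v\le C(m_i)_d^2\Big/\sum_{k(i')\le k(i)}(m_{i'})_d^2.$$

As fixed subjects are negligible, (5.2) holds whenever $\max_i(m_i)_d^2/\sum_i(m_i)_d^2\to0$. Since $(m)_d^2\asymp(m)_d+(m)_{2d}$, this proves the claims made in the Remark.

## S5. Lemma A.1 and Its Proof

Let $\mathcal T$ be the $\sigma$-field of all time points, and let $\|\cdot\|_{p,\mathcal T}$ be the conditional $L^p$ norm.

**Lemma A.1.** *Fix $i$ and $p\in\{2,4\}$. Suppose that $H_{\mathbf j}=H(\Phi_i,T_{i\mathbf j},\epsilon_{i\mathbf j})$ satisfies $\|H_{\mathbf j}\|_{p,\mathcal T}\le Ac_iI_{i\mathbf j}$. Let $R=\sum_{\mathbf j}\{H_{\mathbf j}-E(H_{\mathbf j}\mid\Phi_i)\}$. Then*

$$ER^2\le CA^2a_i\quad(p=2),\qquad ER^4\le CA^4(c_i^2a_i+a_i^2)\quad(p=4).$$

*Proof.* Expand $R^p$. Conditioning on $\Phi_i$ shows that a product has mean zero unless each of its $p$ tuples shares an index with another. A surviving product therefore has $\nu\le pd-p/2$ distinct indices, and there are at most $C(m_i)_\nu$ such products.

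Each factor has conditional $L^p$ norm at most $CAc_i(I_{i\mathbf j}+\eta_i^d)$. Apply Hölder's inequality given $\mathcal T$, and then integrate over the $\nu$ time points. This bounds the mean of the product by $C(Ac_i)^p\eta_i^\nu$. Hence

$$ER^p\le C(Ac_i)^p\sum_{\nu=d}^{pd-p/2}(m_i)_\nu\eta_i^\nu.$$

For $p=2$ the sum equals $a_i/c_i^2$. For $p=4$ it is at most $a_i/c_i^2+(a_i/c_i^2)^2$, because $(m)_{\nu+\nu'}\le(m)_\nu(m)_{\nu'}$. ∎

## S6. Lemma A.2 and Its Proof

Let $Z_{i\mathbf j}$ be $Y_{ij}$ if $d=1$, and any of $e_{ij}e_{il}$, $e_{ij}$, $e_{il}$ if $d=2$. Write

$$E(Z_{i\mathbf j}\mid\Phi_i,T_{i\mathbf j}=y)=g(y)+F_i(y),\qquad EF_i(y)=0.$$

In every case $g\in C^3$, and $Z$ has bounded conditional third moments and is $L^2$-continuous in the time points.

Moreover, $F_i$ is differentiable at $x$ as a map into $L^2$. For $d=1$, the inner products of its difference quotients tend to $\gamma^{(1,1)}(t,t)$, so the quotients are Cauchy. For $d=2$, (1.3) and dominated convergence make $\Phi_i$ differentiable in $L^4$, and the product rule applies.

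Put $\xi_i=\partial_1F_i(x)$ and $f_d(y)=\prod_{r\le d}f(y_r)$, and define

$$B=\frac\beta{6\alpha}\partial_1^3g(x)+\frac\alpha2\partial_1\partial_2^2g(x),\qquad\Gamma_d=\frac{U_WR_W^{d-1}}{\alpha^2f_d(x)}\operatorname{Var}(Z_{\mathbf j}\mid T_{\mathbf j}=x),$$

omitting the second term of $B$ when $d=1$. When $d=2$, also define

$$\Gamma_3=\frac{U_W}{\alpha^2f(s)}\operatorname{Cov}(Z_{12},Z_{13}\mid T_1=s,T_2=T_3=t).$$

In both cases let

$$V=\sum_i\frac{w_i^2}{S_d^2}\left\{\sum_{\nu=d}^{2d-1}\Gamma_\nu(m_i)_\nu\eta_i^{\nu-2d-2}+(m_i)_{2d}E\xi_i^2\right\}.$$

**Lemma A.2.** *Under Assumptions 1–4 and (5.1),*

$$\mathcal L(Z)-\partial_1g(x)-B\frac{\rho_{q+2}}{\rho_q}=\sum_i(\pi_i\xi_i+R_i)+o_p(v^{1/2}),\tag{7}$$

*where the summands are independent and centered, $ER_i^2\le Ca_i$, and the total variance is $V+o(v)$. If also (5.2) holds and $\liminf V/v>0$, then the left side divided by $V^{1/2}$ tends in law to $N(0,1)$.*

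*Proof.* Extend $f_d$, $g$ and $F_i$ by zero outside $[0,1]^d$. Because $x$ is interior, their Taylor remainder bounds at $x$ remain valid on every bounded set. The wide windows of early blocks thus need no separate treatment. Let $g_2(u)$ be the quadratic Taylor polynomial of $g(x+u)$, and put $Z^\circ_{i\mathbf j}=Z_{i\mathbf j}-g_2(u_{i\mathbf j})$.

(i) *A crude bound on the fit.* Let $\mathbf r(u)$ be the vector of monomials of degree at most two, and let $\mathbf e$ select $u_1$. Put $\mathbf r_{i\mathbf j}=\mathbf r(u_{i\mathbf j}/h)$, and rescale the weights in (1) to

$$\Omega_{i\mathbf j}=c_i\eta_i\lambda_i^{-2}W_d(u_{i\mathbf j}/\eta_i).$$

The fit reproduces quadratics, so $\mathcal L(Z)-\partial_1g(x)=\mathbf e^\top\vartheta/h$, where

$$P\vartheta=Q,\qquad P=\sum_{i,\mathbf j}\Omega_{i\mathbf j}\mathbf r_{i\mathbf j}\mathbf r_{i\mathbf j}^\top,\qquad Q=\sum_{i,\mathbf j}\Omega_{i\mathbf j}\mathbf r_{i\mathbf j}Z^\circ_{i\mathbf j}.$$

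For large $K$,

$$EP=\sum_i\pi_i\lambda_i^{-2}\int W_d(z)\,\mathbf r(\lambda_iz)\mathbf r(\lambda_iz)^\top f_d(x+\eta_iz)\,dz\succeq cI,$$

because by (3) the subjects with $c\le\lambda_i\le C$ carry at least half of the mass $\pi$. On the window, $|\mathbf r_{i\mathbf j}|\le C\lambda_i^2$. Lemma A.1 and (4) therefore give $E|P-EP|^2\le Ch^2\sum_i\lambda_i^6a_i=o(h^2)$.

Consider the $i$th summand of $Q$. Its conditional expectation given $\Phi_i$ has mean $O(\pi_i\eta_i^3)$ and variance $O(\pi_i^2)$. The rest has variance $O(a_i)$ by Lemma A.1. Thus $Q=O_p(h^3+v^{1/2})$, and

$$P=EP+o_p(h),\qquad\vartheta=O_p(v^{1/2}).\tag{8}$$

(ii) *One normal equation.* Multiply $u_1/\alpha$ by the linear Taylor polynomial of $1/f_d$:

$$\ell(u)=\frac{u_1}\alpha\left\{\frac1{f_d(x)}-\frac{u^\top\nabla f_d(x)}{f_d^2(x)}\right\},\qquad\text{so that}\qquad\ell(u)f_d(x+u)=\frac{u_1}\alpha+O(|u|^3).$$

Put $\psi_{i\mathbf j}=\Omega_{i\mathbf j}\ell(u_{i\mathbf j})/h^2$. Then $|\psi_{i\mathbf j}|\le Cc_iI_{i\mathbf j}$. For any locally integrable $G$, integration over the time points gives

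$$\sum_{\mathbf j}E\{\psi_{i\mathbf j}G(u_{i\mathbf j})\}=\frac{\pi_i}{\alpha\eta_i}\int W_d(z)\{z_1+O(\eta_i^2)\}G(\eta_iz)\,dz.\tag{9}$$

Since $\ell$ is quadratic with no constant term, $\ell(u)/h=\mathbf c^\top\mathbf r(u/h)$ for a bounded vector $\mathbf c$. By symmetry, $\int W_d(z)z_1\mathbf r(\lambda z)\,dz=\alpha\lambda\mathbf e$. Taking $G(u)=\mathbf r(u/h)$ in (9) yields

$$\mathbf c^\top EP=\mathbf e^\top+O\Big(h^2\sum_i\pi_i\lambda_i^3\Big)=\mathbf e^\top+o(h).$$

By (8), the single equation $\mathbf c^\top P\vartheta=\mathbf c^\top Q$, divided by $h$, now reads

$$\mathcal L(Z)-\partial_1g(x)=\sum_iX_i+o_p(v^{1/2}),\qquad X_i=\sum_{\mathbf j}\psi_{i\mathbf j}Z^\circ_{i\mathbf j}.$$

(iii) *Bias and variance.* Condition on $\Phi_i$ and apply (9) to $G(u)=g(x+u)-g_2(u)+F_i(x+u)$. Expand $g$ to third order and $F_i$ to first order. Only the terms odd in $z_1$ and even in $z_2$ survive against $z_1W_d(z)$. Hence, with remainders measured in $L^2$,

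$$EX_i=\pi_i\eta_i^2\{B+o_i(1)\},\qquad E(X_i\mid\Phi_i)-EX_i=\pi_i\{\xi_i+o_i(1)\}.\tag{10}$$

Put $R_i=X_i-E(X_i\mid\Phi_i)$. The random remainders in (10) are independent and centered, so (5) and (6) give (7). Lemma A.1 gives $ER_i^2\le Ca_i$, and $R_i$ is uncorrelated with $\xi_i$.

Only overlapping tuples $\mathbf j,\mathbf j'$ contribute to $ER_i^2$. By (10), such a pair contributes $E(\psi_{i\mathbf j}\psi_{i\mathbf j'}Z^\circ_{i\mathbf j}Z^\circ_{i\mathbf j'})+O(w_i^2/S_d^2)$. If it has $\nu$ distinct indices, rescaling the time points shows that this equals

$$w_i^2S_d^{-2}\eta_i^{\nu-2d-2}\{\Gamma+o_i(1)\}$$

for a constant $\Gamma$. The rescaled weights tend to $z_1W_d(z)/\{\alpha f_d(x)\}$, and there are two cases.

- If $j_1\ne j_1'$, then $\Gamma=0$. Either one time point is required to lie in two disjoint windows, or the limiting integrand is odd in the variable indexed by $j_1$.
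- If $j_1=j_1'$, direct integration gives $\Gamma=\Gamma_\nu$. There are $(m_i)_\nu$ such pairs.

Finally, $\pi_i^2=w_i^2S_d^{-2}(m_i)_{2d}+a_io_i(1)$. By (6), the total variance is $V+o(v)$.

(iv) *The Lindeberg condition.* By (3)–(5) and (5.2), $\max_i(\pi_i^2+a_i+c_i^2)=o(v)$. Split $Z^\circ$ according to whether $|Z^\circ|\le M$, and split $R_i=R_i'+R_i''$ accordingly. The tail part of $Z^\circ$ has conditional second moment at most $C/M$.

The function $\phi(y)=\min(y^2,y^4)$ satisfies $\phi(y_1+y_2+y_3)\le81\sum_r\phi(y_r)$. Apply Lemma A.1 to $R_i'$ with $p=4$ and to $R_i''$ with $p=2$. This gives

$$\sum_iE\phi\Big(\frac{\pi_i\xi_i+R_i}{v^{1/2}}\Big)\le CE\Big\{\xi_1^2\min\Big(1,\xi_1^2\max_i\frac{\pi_i^2}v\Big)\Big\}+CM^4\max_i\frac{c_i^2+a_i}v+\frac CM.$$

Let $K\to\infty$ and then $M\to\infty$. The left side tends to zero, which implies the Lindeberg condition. The Lindeberg–Feller theorem completes the proof. ∎

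## S7. Lemma A.3 and Its Proof

This lemma is needed only for Theorem 2. It says that near a fixed point the error of $\tilde\mu$ is almost a constant, and $\mathcal L$ annihilates constants.

We use three classical inequalities.

- For independent $|X_r|\le d_r$, $\Pr\{|\sum(X_r-EX_r)|>z\}\le2\exp\{-z^2/(2\sum d_r^2)\}$ (Hoeffding, 1963).
- The discrepancy $\Delta_i=\sup_y|\#\{j:T_{ij}\le y\}-m_i\int_0^yf|$ satisfies $\Pr(\Delta_i>z)\le2\exp(-2z^2/m_i)$ (Massart, 1990).
- Integration by parts gives Koksma's inequality: $|\sum_jG(T_{ij})-m_i\int Gf|$ is at most $\Delta_i$ times the total variation of $G$.

**Lemma A.3.** *Let Assumptions 1–4 and (5.1) hold with $d=2$, and fix $s\in(0,1)$. On an event in $\mathcal T$ whose probability tends to one, every observed time point $y$ satisfies*

$$\tilde\mu(y)-\mu(y)=A_s+\sum_{i\ge0}D_i(y),\qquad\|D_i(y)\|_{2,\mathcal T}\le\varepsilon\,\theta_i\,(h+|y-s|).$$

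*Here $A_s=O_p(v^{3/8})$ does not depend on $y$, while $\varepsilon=o(v^{1/8})$ and the $\theta_i$ are nonrandom, with $\sum_i\theta_i^2\le5$. Given $\mathcal T$, $D_0$ is nonrandom, and each $D_i$ with $i\ge1$ is centered and depends only on subject $i$.*

*Proof.* (i) *Rates.* Put $n=S_1$, $b=n^{-a}$, $\kappa_i=b_i/b\ge c$, and

$$\zeta_i=m_i\kappa_i/n,\qquad\zeta^2=\sum_i\zeta_i^2,\qquad\tau=b^2+b^{-1}(\log n/n)^{1/2}=o(n^{-1/4}).$$

As in (2), $\sum_i(m_i/n)\kappa_i^4\le C$. Hölder's inequality gives $S_2^3\le n^2\sum_i(m_i)_2^2$, whence $S_2/n^2\le\sum_i\omega_i^2\le Cv$. Also $1/n\le S_2^{-1/2}=h^4\le Cv$. Thus $\sum_i(m_i/n)^2\le Cv$ and $n^{-1/4}=h(S_2/n^2)^{1/8}\le Chv^{1/8}$. Using Cauchy–Schwarz for the second bound below, we get

$$\tau=o(hv^{1/8}),\qquad\zeta^2\le C\Big\{\sum_i(m_i/n)^3\Big\}^{1/2}\le Cv^{3/4}.\tag{11}$$

(ii) *The good event.* For $\varphi(z)=1,z,z^2,|z|^3$, consider

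$$\sum_{i,j}\frac1{nb_i}W\Big(\frac{T_{ij}-y}{b_i}\Big)\varphi\Big(\frac{T_{ij}-y}b\Big).\tag{12}$$

These sums have bounded means. Their terms are bounded by $C\kappa_i^2/(nb)$, and the squares of these bounds add to at most $C/(nb^2)$. Apply Hoeffding's inequality conditionally on each observed time point $y$, whose own term is $O(\tau)$. By a union bound, with probability tending to one, all four sums are within $C\tau$ of their fixed-$y$ means at every observed $y$. By Massart's inequality, we may also require $\Delta_i\le(m_i\log n)^{1/2}$ for all $i$.

The first three sums in (12) form the local linear Gram matrix $\hat M(y)$. Its mean $M(y)$ satisfies $M(y)\succeq cI$ on $[0,1]$. Indeed, subjects with $c\le\kappa_i\le C$ carry half of the mass $m_i/n$, and at least half of each of their windows lies in $[0,1]$. Hence $\hat M(y)^{-1}$ is bounded on the good event.

(iii) *The decomposition.* Put

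$$\mathbf k_i(u)=(nb_i)^{-1}W(u/b_i)(1,u/b)^\top,\qquad J_i(y)=\sum_j\mathbf k_i(T_{ij}-y)e_{ij}.$$

The fit reproduces linear functions, so

$$\tilde\mu(y)-\mu(y)=D_0(y)+(1,0)\hat M(y)^{-1}\sum_iJ_i(y).$$

The Taylor remainder $D_0$ is $O(b^2)$, by the last two sums in (12). Define

$$\bar J_i(y)=\frac{m_i}n\int W(z)(1,\kappa_iz)^\top(f\Phi_i)(y+b_iz)\,dz,\qquad A_s=(1,0)M(s)^{-1}\sum_i\bar J_i(s),$$

$$D_i(y)=(1,0)\{\hat M(y)^{-1}J_i(y)-M(s)^{-1}\bar J_i(s)\}.$$

Since $\|\bar J_i(s)\|_2\le C\zeta_i$, we have $A_s=O_p(\zeta)$.

The supremum and total variation of $\mathbf k_i$ are at most $C/(nb)$. Koksma's inequality for the $\Phi_i$ part, and independence for the noise, therefore give

$$\|J_i(y)-\bar J_i(y)\|_{2,\mathcal T}\le C(\Delta_i+m_i^{1/2})/(nb)\le C\tau(m_i/n)^{1/2}.$$

Next, for $G\in C^1[0,1]$ extended by zero,

$$\int_{-1}^1|G(y+b_iz)-G(s+b_iz)|\,dz\le C(\sup|G|+\sup|G^{(1)}|)\,|y-s|.$$

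To check this, only the $z$ for which exactly one argument lies in $[0,1]$ need attention. They have measure at most $2\min(1,|y-s|/b_i)$, and there are none unless $|y-s|+b_i\ge\min(s,1-s)$. Their measure is thus $O(|y-s|)$.

Taking $G=f$ and $G=f\Phi_i$ gives $|M(y)-M(s)|\le C|y-s|$ and $\|\bar J_i(y)-\bar J_i(s)\|_2\le C\zeta_i|y-s|$. Altogether,

$$\|D_i(y)\|_{2,\mathcal T}\le C\{\tau(m_i/n)^{1/2}+\zeta_i(\tau+|y-s|)\}.$$

By (11), the lemma holds with $\theta_0=1$, $\theta_i=(m_i/n)^{1/2}+\zeta_i/\zeta$ and $\varepsilon=C(\tau/h+\zeta)$. ∎

## S8. Proof of Theorem 1

Apply Lemma A.2 to $Z=Y$. Here $g=\mu$, $\operatorname{Var}(Y\mid T=t)=\gamma(t,t)+\sigma^2$ and $E\xi_i^2=\gamma^{(1,1)}(t,t)$. Hence $V=V_\mu$. ∎

## S9. Proof of Theorem 2

For $Z_{ijl}=e_{ij}e_{il}$, we have $g=\gamma$, $\xi_i=\Phi_i^{(1)}(s)\Phi_i(t)-\gamma^{(1,0)}(s,t)$ and $V=V_\gamma$. By Lemma A.2, it remains to show that $\mathcal L(\tilde C-Z)=o_p(v^{1/2})$.

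The weights of $\mathcal L$ are $\hat\psi_{i\mathbf j}=h^{-1}\mathbf e^\top P^{-1}\mathbf r_{i\mathbf j}\Omega_{i\mathbf j}$, and they are $\mathcal T$-measurable. With probability tending to one,

$$\sum_{\mathbf j}|\hat\psi_{i\mathbf j}|\le C\chi_i/h\quad\text{for all }i,\qquad\text{where }\chi_i=c_i\eta_i\sum_{\mathbf j}I_{i\mathbf j}.$$

We have $E\chi_i\le C\pi_i$, and Lemma A.1 gives $E\chi_i^2\le C(\pi_i^2+\eta_i^2a_i)$. Also $\sum_i\lambda_i^2\pi_i^2\le(\sum_i\pi_i^3)^{1/2}(\sum_i\pi_i\lambda_i^4)^{1/2}\le Cv^{3/4}$. By (3)–(5),

$$\sum_i\lambda_i^2\chi_i=O_p(1),\qquad\sum_i\lambda_i^2\chi_i^2=O_p(v^{3/4}+h^3)=O_p(v^{3/4}).\tag{13}$$

Apply Lemma A.3 at $s$ and at $t$. Write $\tilde\mu-\mu=A_s+\delta$ at $T_{ij}$ and $\tilde\mu-\mu=A_t+\delta'$ at $T_{il}$. On the window of subject $i$, both $\delta$ and $\delta'$ have conditional $L^2$ norm at most $C\varepsilon\eta_i$. Then

$$\tilde C_{ijl}-e_{ij}e_{il}=(A_sA_t-A_te_{ij}-A_se_{il})+(A_s\delta'+A_t\delta+\delta\delta')-(e_{ij}\delta'+e_{il}\delta).$$

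(a) We have $\mathcal L(1)=0$, and Lemma A.2 gives $\mathcal L(e_{ij}),\mathcal L(e_{il})=O_p(v^{1/2})$. Since $A_s,A_t=o_p(1)$, the first bracket contributes $o_p(v^{1/2})$.

(b) For the second bracket, take absolute values and use (13). Its contribution is $O_p(v^{3/8}\varepsilon+\varepsilon^2h)$, which is $o_p(v^{1/2})$ because $h\le Cv^{1/4}$.

(c) For the third bracket, write

$$\mathcal L(e_{ij}\delta')=\sum_{i\ge1}\sum_{i'\ge0}G_{ii'},\qquad G_{ii'}=\sum_{j\ne l}\hat\psi_{ijl}\,e_{ij}D_{i'}(T_{il}),$$

and condition on $\mathcal T$. For $i\ne i'$, independence gives $\|G_{ii'}\|_{2,\mathcal T}\le C\varepsilon\lambda_i\chi_i\theta_{i'}$. Two distinct off-diagonal terms are orthogonal unless they are $G_{ii'}$ and $G_{i'i}$, since otherwise some subject enters their product through only one centered factor. On the diagonal, Cauchy–Schwarz gives $\|G_{ii}\|_{1,\mathcal T}\le C\varepsilon\lambda_i\chi_i\theta_i$. Since $\sum_i\theta_i^2\le5$, (13) yields

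$$\|\mathcal L(e_{ij}\delta')\|_{1,\mathcal T}\le C\varepsilon\Big(\sum_i\lambda_i^2\chi_i^2\Big)^{1/2}=o(v^{1/8})\,O_p(v^{3/8})=o_p(v^{1/2}).$$

The term $e_{il}\delta$ is handled in the same way. ∎

## S10. Two Remarks on the Assumptions

*Condition (5.2) cannot be omitted from Theorem 2.* Take one subject per block. Let $m_k=\lfloor k^{0.45}\rfloor+2$ when $k$ is a power of two, and $m_k=2$ otherwise. Let $\Phi(y)=\xi y$, with $\xi$ bounded and centered and $\xi^2$ nonconstant. Then $S_1\asymp S_2\asymp K$ and $S_\nu\asymp K^{0.45\nu}$ for $\nu\ge3$. Substitution shows that Assumptions 1–5 of KYTW hold as printed.

Here $v\asymp V_\gamma\asymp K^{-0.2}$, and (4) gives $\sum_ia_i\le C(h^4+hv^{1/2})=o(v)$. The subjects with $m_k=2$ have $\sum\pi_k^2=O(1/K)=o(v)$. The others have $\pi_k\asymp k^{0.9}K^{-1}(K/k)^{q/8}$, and these weights sum to $O(v^{1/2})$. Neither (7) nor the bound on $\mathcal L(\tilde C-Z)$ used (5.2). Since the $\xi_i$ are bounded, the standardized estimator lies in a fixed bounded interval with probability tending to one. It therefore cannot tend to $N(0,1)$.

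*Bandwidths may be learned from an initial segment.* In KYTW-S4 the pilot estimates are frozen after a fixed number of blocks. The theorems extend to this case by conditioning on those blocks, provided that the hypotheses hold conditionally. Finitely many subjects with fixed data change $P$ by $O(h^{d+2})$, and change $Q$ and $\sum_iX_i$ by $O(h^{d+4})$. They change (12) by $O(\tau)$, their terms $J_i=O(\tau)$ can be absorbed in $D_0$, and their weights $\hat\psi$ are $O(h^5)$ when $d=2$. All of these are within the errors allowed above.

We make no claim for bandwidths re-estimated from the data indefinitely, or for raw covariances centered at the running mean $\tilde\mu_{(k)}$. The proofs in KYTW-S7 and KYTW-S8 do not address these cases either.
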